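# The Price of Polynomial Time in Minimum Robust Multi-Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ monotone submodular functions with thresholds, we seek a small set that keeps a $1-\alpha$ fraction of every threshold after any $r$ removals. The algorithm of Nguyen and Thai for this problem may use exponentially many queries in $r$. We determine what polynomially many queries can achieve, in comparison with the smallest set that meets all thresholds after any $R\ge r$ removals. Let $C=R/r$. Our lower bounds hold in the value-oracle model, for fixed $\alpha$ and $C$ and growing $r$.

There is a sharp threshold at $\alpha C=1$. Above it, a logarithmic ratio is attainable in polynomial time. Below it, the ratio is $\Omega(n/\ln^2 n)$ on $n$ elements. If the algorithm is given an upper bound $k$ on the optimum, the best deterministic size guarantee is $k\cdot m\max(1/\alpha-C,0)$, up to an additive $O(k\ln(2m/\alpha))$. For sufficiently large $k$, allowing randomized algorithms that succeed with high probability multiplies this leading term by exactly $(1+\alpha C)/2$.

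## 1 Introduction

Submodular cover asks for a smallest set on which a monotone submodular function reaches a threshold (Wolsey 1982). Nguyen and Thai (2021) extended it to serve several groups at once and to tolerate failures.

**Definition 1** (MinRF). The input is a set $V$ of $n$ elements, monotone submodular functions $f_1,\dots,f_m:2^V\to[0,1]$, and an integer $r$. A set $S$ is *$(t,\alpha)$-robust* if $f_i(S\setminus X)\ge1-\alpha$ for all $i\in[m]$ and $|X|\le t$. The least size of a $(t,0)$-robust set is denoted $OPT(V,t)$. The task is to find an $(r,0)$-robust set of size $OPT(V,r)$.

General thresholds $T_i$ reduce to this form by passing to $\min(f_i/T_i,1)$. The algorithm AlgR of Nguyen and Thai finds an $(r,\alpha)$-robust set within a factor $O(r\ln(m/\alpha)+r^2\ln n)$ of $OPT(V,r)$. It enumerates the $r$-subsets of its current solution.

They support this cost with an exponential query lower bound for verifying *exact* robustness. In their instance, however, the worst removal loses only a $1/(3(n-r))$ fraction of the threshold. The bound therefore says nothing about constant $\alpha$, such as the value $0.1$ in their experiments.

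We ask how much must be given up to avoid the enumeration. An algorithm can return a larger set, accept a larger $\alpha$, or be compared with an optimum that tolerates $R\ge r$ removals. We find the trade-off among all three. The original setting is $R=r$.

**Contribution.** Write $C=R/r$, $x_+=\max(x,0)$, and
$$\Phi=\Big(\frac1\alpha-C\Big)_+,\qquad \Psi=\frac{1+\alpha C}{2}\,\Phi .$$
The lower bounds below hold for fixed $\alpha$ and $C$, for large $r$, and against $e^{cr}$ queries, where $c>0$ is a constant.

- **A sharp threshold.** If $\alpha C>1$, a deterministic polynomial-time algorithm has ratio $1+\ln\frac{m}{\alpha-1/C}$ against $OPT(V,R)$ (Theorem 3). If $\alpha C<1$, the ratio is $\Omega(n/r)$, even for $m=1$ and with randomization (Theorem 1).
- **The deterministic trade-off.** Given a budget $k\ge OPT(V,R)$, we find an $(r,\alpha)$-robust set of size at most $(m\Phi+3\ln(m/\alpha)+4)k$ in deterministic polynomial time (Theorem 4). The coefficient $\Phi$ cannot be lowered (Theorem 2).
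- **The randomized trade-off.** For large budgets, of order $r^2\ln n$ or more when the other parameters are fixed, randomization replaces $\Phi$ by $\Psi+\epsilon$ (Theorem 5). For success probability $1-o(1)$, the coefficient $\Psi$ cannot be lowered (Theorem 2).

One might expect a $C$ times more robust benchmark to divide the ratio by $C$. It only subtracts $C$ from $1/\alpha$. For example, at $\alpha=0.01$, going from $R=r$ to $R=10r$ changes the deterministic leading term from $99m$ to $90m$. At $R=100r$ that term vanishes. The main construction behind this is a sum of truncated rank functions at geometrically decreasing scales (Lemma 5).

## 2 Preliminaries

### 2.1 Related Work

For $r=0$, greedy on the sum of the truncated functions gives a logarithmic ratio (Wolsey 1982; Krause et al. 2008). Bajpai, Chekuri and Kulkarni (2025) give better bicriteria bounds for a fixed number of functions. For general $r$, the best earlier bounds we know are those of Nguyen and Thai (2021). The exact problem for one matroid rank function is studied by Bentert et al. (2025). A version with explicitly listed failure sets is studied by Adjiashvili, Stiller and Zenklusen (2015).

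Maximization under removals admits constant-factor guarantees (Orlin, Schulz and Udwani 2018; Bogunovic et al. 2017), as do deletion-robust summaries (Mitrović et al. 2017). These works recover a fixed fraction of the optimal value, whereas we need $1-\alpha$ of every threshold. Our Lemma 3 plays the role of their arguments about unfilled buckets.

Fu, Zhang and Tao (2026) prove a query barrier at $2-\sqrt2$ for a different problem, consistent submodular maximization. The same constant lies on our randomized curve: when $C=1$, we have $\Psi=1$ exactly at $1-\alpha=2-\sqrt2$.

We borrow two tools. The first is the convolution of a submodular function with a modular one (Edmonds 1970; Lovász 1983), which puts a price on removals as in Cunningham's (1985) work on network strength. The second is hiding a random set in a truncated rank function (Goemans et al. 2009; Svitkina and Fleischer 2011). Each single scale of our construction is of this known kind. What we add is the way the scales are combined.

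### 2.2 Definitions & Complexity

Throughout, $1\le r\le R$ and $0<\alpha<1$. A query returns one value $f_i(S)$, and running times count arithmetic operations at unit cost. We write $\Delta_ef(S)=f(S\cup\{e\})-f(S)$. We assume that an $(R,0)$-robust set exists, and let $S^*$ be a smallest one.

**Definition 2.** An algorithm *succeeds with ratio $\rho$* if it returns an $(r,\alpha)$-robust set of size at most $\rho\cdot OPT(V,R)$. A *budgeted* algorithm also receives an integer $k$, with the promise that $OPT(V,R)\le k$. It succeeds with ratio $\rho$ if it returns an $(r,\alpha)$-robust set of size at most $\rho k$.

The first theorem shows that a budget is needed below the threshold.

**Theorem 1.** *Fix $\alpha$ and $C\ge1$ with $\alpha C<1$. There are $c,K>0$ such that the following holds for $m=1$, $r\ge K$, $r\le R\le Cr$ and $n\ge Kr$. If a randomized algorithm without a budget makes at most $e^{cr}$ queries and succeeds with ratio $\rho$ with probability at least $2/3$ on every instance, then $\rho\ge cn/r$.*

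Taking $r=\lceil\ln^2n\rceil$ gives $\rho=\Omega(n/\ln^2n)$ for every polynomial-query algorithm. Our main lower bound concerns budgeted algorithms.

**Theorem 2.** *Fix $\alpha$ and $C\ge1$ with $\alpha C<1$, and fix $\epsilon>0$. There are $c,K>0$ such that the following holds for all $m\ge1$, $r\ge K$, $r\le R\le Cr$ and $k\ge Kr$. Consider a budgeted algorithm that makes at most $e^{cr}$ queries on instances with these parameters and $n\le2mk^3$.*

*(a) If it is deterministic and succeeds with ratio $\rho$ on all these instances, then $\rho\ge m(\Phi-\epsilon)$.*

*(b) If it is randomized and succeeds with ratio $\rho$ with probability at least $p$ on each of them, then $\rho\ge m(p\Psi-\epsilon)$.*

For fixed $m$ and $k=r^3$, the query bound is superpolynomial in $n$. For large $r$, this budget also meets the hypothesis of Theorem 5. So the upper and lower bounds apply to a common range of parameters.

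In the hard instances, a small set $H$ appears to be $(R,0)$-robust by itself. In fact, removing a hidden $r$-set $Z\subseteq H$ damages one of the functions, and repairing it takes elements from a pool private to that function. The algorithm cannot tell which function is damaged or which elements repair it, so it must buy from every pool. Lemma 5 hides a damage of about $\alpha$ while using only about $\alpha C$ of the function's range. The remaining $1-\alpha C$ is filled with decoys, each worth about $\alpha/k$. This gives $k\Phi$ decoys per function. Full proofs are in the Appendix.

## 3 Algorithm when $\alpha>r/(R+1)$

Our algorithms let the adversary remove any number of elements at a price of $\lambda>0$ each. For monotone submodular $f:2^V\to[0,1]$, define
$$f^\lambda(S)=\min_{A\subseteq S}\big\{f(A)+\lambda|S\setminus A|\big\}.$$
One evaluation is a submodular minimization, so it takes polynomial time (Schrijver 2000). Part (i) below is classical.

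**Lemma 1.**

*(i) $f^\lambda$ is monotone and submodular, with values in $[0,1]$ and marginal gains at most $\lambda$.*

*(ii) $f(S\setminus Z)\ge f^\lambda(S)-\lambda|Z|$ for all $S$ and $Z$.*

*(iii) $f_i^\lambda(S^*)\ge\min(1,\lambda(R+1))$ for all $i$.*

*Proof.* Let $A,A'$ attain the minimum for $S,S'$. Use $A\cup A'$ for $S\cup S'$ and $A\cap A'$ for $S\cap S'$. The total price is unchanged, so submodularity follows from that of $f$. If $S\subseteq S'$, using $A'\cap S$ for $S$ gives monotonicity, and using $A$ for $S'$ bounds the marginal gains. Also $0\le f^\lambda\le f$.

For (ii), take $A=S\setminus Z$. For (iii), each $A\subseteq S^*$ has either $f_i(A)=1$ or $|S^*\setminus A|\ge R+1$. ∎

A *greedy step* on $F$ adds an element of largest marginal gain. If all gains are zero, it may repeat an element. We use the standard bound.

**Lemma 2.** *Let $F$ be monotone submodular and $k\ge1$. If $F(S\cup S^*)=F(V)$ and $|S^*|\le k$, then $t$ greedy steps from $S$ multiply the gap $F(V)-F(S)$ by at most $e^{-t/k}$.*

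*Proof.* At each step, some element of $S^*$ gains at least $1/k$ of the current gap. ∎

**Theorem 3.** *If $\gamma=\alpha-r/(R+1)>0$, there is a deterministic polynomial-time algorithm, without a budget, with ratio $1+\ln(m/\gamma)$.*

*Proof.* Put $\lambda=1/(R+1)$ and $F=\sum_if_i^\lambda$. By Lemma 1(iii), $F(S^*)=m$. Take greedy steps from $\emptyset$ until $F(S)\ge m-\gamma$. By Lemma 2, there are at most $\lceil|S^*|\ln(m/\gamma)\rceil$ of them. Then every $f_i^\lambda(S)$ is at least $1-\gamma$. For $|Z|\le r$, Lemma 1(ii) gives $f_i(S\setminus Z)\ge1-\gamma-\lambda r=1-\alpha$. ∎

## 4 Algorithms with a Budget

In this section $C=R/r$. We assume $R<k<n$: if $k\le R$ we may return $\emptyset$, and if $k\ge n$ we may return $V$.

Both algorithms try to increase $f_i^\lambda$ for a small price $\lambda$. If progress stalls, the current set is already robust for $f_i$ (Lemma 3). If progress continues long enough, the method of Theorem 3 can finish the job (Lemma 4).

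**Lemma 3.** *Let $f=f_i$ and $0\le\tau<\lambda$. Suppose that $\Delta_ef^\lambda(S)\le\tau$ for all $e\notin S$. Then for all $Y\subseteq V\setminus S$ and $Z\subseteq V$,*
$$f((S\setminus Z)\cup Y)-f(S\setminus Z)\le\tau|Y|+\lambda|Z|.\tag{1}$$
*In particular, if $|Z|\le r$, then*
$$f(S\setminus Z)\ge1-\tau(k-R)-\lambda r.\tag{2}$$

*Proof.* The function $\sigma(A)=f(A)-\lambda|A|$ is submodular. Let $\sigma_0$ be its minimum over subsets of $S$, so that $f^\lambda(S)=\lambda|S|+\sigma_0$. For each $e\in Y$, the hypothesis gives a set $A_e\subseteq S\cup\{e\}$ with $\sigma(A_e)\le\sigma_0+\tau-\lambda<\sigma_0$. This set must contain $e$.

Start with a set $E\subseteq S$ attaining $\sigma_0$, and add the sets $A_e$ to it one at a time. At each step $E\cap A_e\subseteq S$, so
$$\sigma(E\cup A_e)\le\sigma(E)+\sigma(A_e)-\sigma_0\le\sigma(E)+\tau-\lambda.$$
We end with a set $A\cup Y$, where $A\subseteq S$, such that
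$$\sigma(A\cup Y)\le\sigma_0+(\tau-\lambda)|Y|\le\sigma(A\setminus Z)+(\tau-\lambda)|Y|.$$
Equivalently, $f(A\cup Y)-f(A\setminus Z)\le\tau|Y|+\lambda|A\cap Z|$. By submodularity and monotonicity, the left side of (1) is at most $f(A\cup Y)-f(A\setminus Z)$. This proves (1).

For (2), choose $B\subseteq S^*\setminus Z$ of size $(|S^*|-R)_+\le k-R$. Then $f(B)=1$. Apply (1) with $Y=B\setminus S$. ∎

**Lemma 4.** *If $\lambda\le\mu$ and $f_i^\lambda(S)\ge1-(\mu-\lambda)R$, then $f_i^\mu(S\cup S^*)=1$.*

*Proof.* Let $X\subseteq S\cup S^*$. If $|X|\le R$, then $f_i((S\cup S^*)\setminus X)=1$. Otherwise, Lemma 1 gives
$$f_i((S\cup S^*)\setminus X)+\mu|X|\ge f_i^\lambda(S)+(\mu-\lambda)|X|\ge1.\qquad∎$$

### 4.1 Deterministic algorithm (DetCover)

Define $\beta$ by $1/\beta=1/\alpha+1/m$, and put $\lambda=\beta/k$ and $\mu=\beta/r$. Steps 1 and 4 serve all functions together. Only step 2 pays separately for each function.

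> **Algorithm 1: DetCover**
> 1. From $S=\emptyset$, take $\lceil k\ln m\rceil$ greedy steps on $\sum_i\min(f_i^\lambda,\lambda(R+1))$.
> 2. For each $i\in[m]$: while $f_i^\lambda(S)<1-(\mu-\lambda)R$ and some $e$ has $\Delta_ef_i^\lambda(S)=\lambda$, add $e$ to $S$.
> 3. Let $\mathcal I=\{i: f_i^\lambda(S)\ge1-(\mu-\lambda)R\}$.
> 4. Take $\lceil k\ln\frac{m}{\alpha-\beta}\rceil$ greedy steps from $S$ on $\sum_{i\in\mathcal I}f_i^\mu$. Return $S$.

**Theorem 4.** *If $OPT(V,R)\le k$, DetCover returns an $(r,\alpha)$-robust set of size at most*
$$\big(m\Phi+3\ln(m/\alpha)+4\big)\,k.$$

*Proof.* We first prove robustness. Let $|Z|\le r$. If $i\notin\mathcal I$, its loop in step 2 ended with every gain below $\lambda$. At that moment, (2) gave
$$f_i(S\setminus Z)\ge1-\lambda(k-R+r)\ge1-\beta,$$
and later additions preserve this. If $i\in\mathcal I$, Lemmas 4 and 2 show that $f_i^\mu(S)\ge1-(\alpha-\beta)$ after step 4. Since $\mu r=\beta$, Lemma 1(ii) gives $f_i(S\setminus Z)\ge1-\alpha$.

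To bound the size, let $\delta_i=(\lambda(R+1)-f_i^\lambda(S))_+$ after step 1. We have $\lambda(R+1)\le\lambda k<1$, so by Lemma 1(iii) the set $S^*$ maximizes the objective of step 1. The initial gap is at most $m\lambda k$. Lemma 2 therefore gives $\sum_i\delta_i\le\lambda k$.

Suppose step 2 adds $t_i\ge1$ elements for function $i$. The loop condition before the last addition gives
$$\lambda(R+1)-\delta_i+(t_i-1)\lambda<1-(\mu-\lambda)R.$$
Hence $t_i<k(1/\beta-C)+\delta_i/\lambda$, and
$$\sum_it_i\le mk(1/\beta-C)_++k\le(m\Phi+2)k.$$

Finally, $\alpha-\beta=\alpha^2/(m+\alpha)\ge\alpha^2/(2m)$. Steps 1 and 4 therefore add at most $k\ln(2m^3/\alpha^2)+2$ elements together. Since $k\ge2$, the bound follows. ∎

### 4.2 Randomized algorithm (RandCover)

If $\alpha C\ge1$, then $\Phi=\Psi=0$ and Theorem 4 suffices. So assume $\alpha C<1$. The algorithm builds a greedy sequence for each function and keeps its elements with linearly decreasing probabilities. Given $\epsilon,\delta\in(0,1)$, put
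$$\eta=\frac{\epsilon\alpha^2}{10},\qquad \ell=\Big\lceil\ln\frac{2m(n+1)^r}{\delta}\Big\rceil,\qquad\lambda=\frac{\eta^2}{(r+1)\ell},$$
$$\beta=\alpha-3\eta,\qquad L=\lceil k(1/\beta-C)\rceil,\qquad M=L+Ck.$$

> **Algorithm 2: RandCover**
> 1. For each $i$, take $L$ greedy steps from $\emptyset$ on $f_i^\lambda$. Call the elements $e_{i,1},\dots,e_{i,L}$, and let $I_{i,t}$ be the set of the first $t$.
> 2. Put $U_i=1-f_i^\lambda(I_{i,L})$ and $\mu_i=\lambda+U_i/R$.
> 3. From $Q=\emptyset$, take $\lceil k\ln(m/\eta)\rceil$ greedy steps on $Q\mapsto\sum_if_i^{\mu_i}(I_{i,L}\cup Q)$.
> 4. Keep $e_{i,t}$ if $t\le1/\lambda$. Otherwise keep it with probability $1-t/M$, independently for each $(i,t)$.
> 5. Return the set $S$ consisting of $Q$ and all kept elements.

**Theorem 5.** *Suppose $\alpha C<1$, $OPT(V,R)\le k$ and $k\ge(r+1)\ell/\eta^3$. With probability at least $1-\delta$, RandCover returns an $(r,\alpha)$-robust set of size at most*
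$$\Big(m(\Psi+\epsilon)+\ln\frac{10m}{\epsilon\alpha^2}+1\Big)\,k.$$

*Proof.* Fix $i$ and a set $Z$ with $|Z|\le r$. Let $\tau_t$ be the gain of the $t$-th greedy step on $f_i^\lambda$. These gains are nonincreasing and sum to at most $1-U_i$, so $\tau_t\le1/t$. Put $y_t=f_i((Q\cup I_{i,t})\setminus Z)$. We claim that
$$1-y_t\le k\tau_{t+1}+\lambda r\quad(0\le t<L),\qquad 1-y_L\le\eta+\lambda r+U_i/C.\tag{3}$$
If $\tau_{t+1}<\lambda$, the first bound follows from (2). If $\tau_{t+1}=\lambda$, it is trivial, because $k\lambda\ge1/\eta>1$. For the second bound, Lemmas 4 and 2 give $f_i^{\mu_i}(I_{i,L}\cup Q)\ge1-\eta$, and Lemma 1(ii) applies.

Let $w_t=y_t-y_{t-1}\ge0$, and let $\xi_t$ indicate that step 4 keeps $e_{i,t}$. By submodularity, $f_i(S\setminus Z)\ge y_0+\sum_t\xi_tw_t$. The mean of the right side is at least
$$y_0+\sum_{t=1}^L\Big(1-\frac tM\Big)w_t=\frac1M\sum_{t=0}^{L-1}y_t+\frac{Ck}{M}\,y_L.$$
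This is a convex combination of the $y_t$. By (3), it is at least
$$1-\frac kM(1-U_i)-\frac kMU_i-\eta-\lambda r\ \ge\ 1-\beta-2\eta.$$

Only the terms with $t>1/\lambda$ are random. For these, $\tau_t<\lambda$, so (1) applied at $I_{i,t-1}$ gives $w_t\le\lambda(r+1)=\eta^2/\ell$. Since $\sum_tw_t\le1$, their squares sum to at most $\eta^2/\ell$. By Hoeffding's inequality, $f_i(S\setminus Z)<1-\beta-3\eta=1-\alpha$ has probability at most $e^{-2\ell}$. There are at most $m(n+1)^r$ pairs $(i,Z)$, so robustness fails with probability at most $\delta/2$.

We now bound the size. For each function, at most $1/\lambda\le\eta k$ elements are kept with certainty. The expected number kept at random is at most
$$L-\frac{L^2}{2M}=k\,\psi(M/k),\qquad\text{where }\psi(x)=\frac12\Big(x-\frac{C^2}{x}\Big).$$
Here $\psi(1/\alpha)=\Psi$, and $0\le\psi'\le1$ on $[C,\infty)$. Since $\beta\ge0.7\alpha$, we have $0\le M/k-1/\alpha\le3\epsilon/7+1/k$.

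There are at most $mL\le2mk/\alpha$ coin tosses. By Hoeffding's inequality, the number of successes exceeds its mean by $\epsilon mk/4$ with probability at most $e^{-\epsilon^2\alpha k/16}\le e^{-\ell}\le\delta/2$. As $\eta+3\epsilon/7+1/k+\epsilon/4\le\epsilon$, at most $mk(\Psi+\epsilon)$ elements are kept outside this event. Adding $|Q|$ completes the proof. ∎

With $\epsilon=1/(2m)$, and a correspondingly large budget, the ratio is $m\Psi+O(\ln(2m/\alpha))$.

**Query Complexity.** A greedy sequence has at most $n$ distinct elements. Each algorithm therefore needs $O(mn^2)$ submodular minimizations on at most $n$ elements. This bound does not depend on $r$ or $R$.

## 5 Conclusion

With polynomially many queries, logarithmic ratios are possible for $\alpha>r/R$ and impossible for fixed $\alpha$ below a fixed $r/R$. In the latter range, and given a budget, we determined the leading term of the ratio for deterministic algorithms, and for high-probability randomized algorithms with large budgets.

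We have not optimized the additive logarithmic term. If small budgets must also be handled, our bounds place the randomized leading term only between $m\Psi$ and $m\Phi\le2m\Psi$. Our lower bounds use value oracles, so explicitly given classes such as coverage functions may allow better ratios.

## Appendix: Proofs of the Lower Bounds

Call a set function $d$ a *deficit* if it is nonnegative, nonincreasing and supermodular. Equivalently, $d\ge0$, and for each $e$ the *drop* $\partial_ed(S)=d(S)-d(S\cup\{e\})$ is nonnegative and nonincreasing in $S\not\ni e$. If also $d(\emptyset)=1$, then $1-d$ is monotone submodular with values in $[0,1]$.

### A.1 The construction

**Lemma 5.** *Fix $C\ge1$, $0<\theta<1/C$ and $0<\eta<1$. There is $c\in(0,1/2]$ such that the following holds for all large $r$ and all $r\le R\le Cr$. There are a set $H$ with $R<|H|\le r/\theta$, a function $v$ on $2^H$, and functions $b_Z\ge0$ on $2^H$, one for each $r$-set $Z\subseteq H$, such that:*

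1. *$v(\emptyset)=1$, and $v(A)=0$ whenever $|H\setminus A|\le R$;*
2. *$b_Z(\emptyset)=0$ and $b_Z(H\setminus Z)\ge1-\eta$;*
3. *$v$ and $v+\theta b_Z$ are deficits;*
4. *$v+b_Z$ is nonincreasing;*
5. *for each fixed $A$ and uniformly random $Z$, $\Pr[b_Z(A)\ne0]\le e^{-2cr}$.*

Property 4 is the reason for using many scales. With only the monotonicity in property 3, our proof of Theorem 2(a) would lose a factor $C$.

*Proof.* Choose $\zeta,\gamma>0$ with $1/(C+\zeta)=\theta+2\gamma$. Let $q_0=\lfloor\zeta r\rfloor$ and $|H|=R+q_0$, so that $r/|H|\ge\theta+2\gamma$. Choose a constant integer $J$ with $J/\Lambda\ge1-\eta$, where $\Lambda=J+1/\theta$. Put $q_j=(1-\theta)^jq_0$ and
$$v_j(A)=\Big(1-\frac{|A|}{q_j}\Big)_+,\qquad u_j(A)=\max\Big(v_j(A),\ \theta-\frac{|A\cap Z|}{q_j}\Big).$$
Define
$$v=\frac1\Lambda\Big[\Big(\frac1\theta-1\Big)v_0+\sum_{j=0}^Jv_j\Big],\qquad b_Z=\frac1{\theta\Lambda}\sum_{j=0}^{J-1}(u_j-v_j).$$

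*Properties 1 and 2.* We have $u_j(\emptyset)=v_j(\emptyset)=1$, and all $v_j$ vanish when $|A|\ge q_0$. Since $|H\setminus Z|\ge q_0$, we get $u_j(H\setminus Z)=\theta$ and $b_Z(H\setminus Z)=J/\Lambda$.

*Property 3.* Each $v_j$ is a deficit. So is each $u_j$, because
$$q_j(1-u_j(A))=\min\big(q_j,\ |A\cap Z|+\min(|A\setminus Z|,q_{j+1})\big),$$
and sums and truncations of monotone submodular functions are monotone submodular. Both $v$ and $v+\theta b_Z$ are nonnegative combinations of these deficits.

*Property 4.* The choice of scales gives
$$(u_j-\theta)_+=\Big(1-\theta-\frac{|A|}{q_j}\Big)_+=(1-\theta)v_{j+1}.$$
Thus $u_j-(1-\theta)v_{j+1}=\min(u_j,\theta)$. Collecting terms,
$$\theta\Lambda(v+b_Z)=v_J+\sum_{j=0}^{J-1}\big(u_j-(1-\theta)v_{j+1}\big)=v_J+\sum_{j=0}^{J-1}\min(u_j,\theta).$$
Every term on the right is nonincreasing.

*Property 5.* If $u_j(A)>v_j(A)$, then $|A\cap Z|<\theta q_j$ and $|A\setminus Z|>(1-\theta)q_j$. Let $t=\lceil q_j\rceil$. Independently of $Z$, fix a $t$-set $A'\subseteq H$ with $A'\subseteq A$ or $A'\supseteq A$. In the first case use the first inequality, and in the second case use the second. Either way, $|A'\cap Z|<\theta t+1$, which is at most $(\theta+\gamma)t$ for large $r$.

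The variable $|A'\cap Z|$ is hypergeometric with mean at least $(\theta+2\gamma)t$. Hoeffding's (1963) inequality for sampling without replacement bounds the probability of this event by $e^{-2\gamma^2t}$. Since $t\ge(1-\theta)^Jq_0=\Omega(r)$, a union bound over $j<J$ finishes the proof. ∎

Let $W$ be disjoint from $H$. Call a pair $(G,D)$ of deficits on $W$ *admissible* if $G(\emptyset)>0$, $D\le\theta G$, and $\partial_eD\le\partial_eG$ for all $e\in W$.

**Lemma 6.** *If $(G,D)$ is admissible, then*
$$f(A\cup B)=1-\frac{G(B)\,v(A)+D(B)\,b_Z(A)}{G(\emptyset)}\qquad(A\subseteq H,\ B\subseteq W)\tag{4}$$
*is monotone submodular, with values in $[0,1]$ and $f(\emptyset)=0$. Moreover, every $S$ satisfies*
$$1-f(S\setminus Z)\ge(1-\eta)\,\frac{D(S\cap W)}{G(\emptyset)}.\tag{5}$$

*Proof.* Let $d$ be the numerator in (4), so $d(\emptyset)=G(\emptyset)$. For fixed $A$, it is a nonnegative combination of $G$ and $D$, and hence a deficit in $B$. For fixed $B$, it equals
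$$(G-D/\theta)\,v+(D/\theta)(v+\theta b_Z),$$
which is a deficit in $A$ by property 3.

Supermodularity can be checked on pairs of elements, and only pairs with one element in $H$ and one in $W$ remain. For $e\in W$,
$$\partial_ed=(\partial_eG-\partial_eD)\,v+\partial_eD\,(v+b_Z).$$
This is nonincreasing in $A$ by property 4. So $d$ is a deficit.

For (5), enlarge $S\setminus Z$ to $(H\setminus Z)\cup(S\cap W)$ and apply property 2. ∎

We call (4) the *planted* function of $(G,D)$. The pair $(G,0)$ is also admissible. It gives the *null* function of $G$, which does not depend on $Z$ and for which $H$ is $(R,0)$-robust. All these functions ignore elements outside $H\cup W$.

### A.2 Proof of Theorem 1

Choose $\theta<1/C$ and $\eta$ with $(1-\eta)\theta>\alpha$, and apply Lemma 5. Let $W=V\setminus H$, and put
$$G(B)=(|W\setminus B|-R)_+,\qquad D=\theta G.$$
For large $K$ we have $G(\emptyset)=|W|-R\ge n/2$, and the pair is admissible.

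In the null instance, $OPT(V,R)\le|H|\le r/\theta$. In the planted instance, $V$ is $(R,0)$-robust, and by (5) every $(r,\alpha)$-robust set $S$ satisfies
$$|S\cap W|\ge\Big(1-\frac{\alpha}{(1-\eta)\theta}\Big)(|W|-R)=\Omega(n).$$

Draw $Z$ uniformly, and run the algorithm on both instances with the same coins. The queries of the null run are independent of $Z$. By property 5, the two runs coincide with probability at least $1-e^{-cr}$. So with probability at least $1/3-e^{-cr}>0$, they coincide and both succeed. The common output then has size $\Omega(n)$ and also size at most $\rho r/\theta$. Decreasing $c$ if necessary gives $\rho\ge cn/r$. ∎

### A.3 Proof of Theorem 2(a)

Choose $0<\varphi<\Phi$ with $\varphi\ge\Phi-\epsilon/2$. Since $C+\varphi<1/\alpha$, there are $\theta<1/C$ and $\eta$ with
$$\frac{1-\eta}{1/\theta+\varphi}>\alpha.\tag{6}$$
Apply Lemma 5 and put $w=k-|H|-R=k-O(r)$. Let $V$ be the disjoint union of $H$ and pools $W_1,\dots,W_m$, each of size $\lfloor\varphi w\rfloor+w+R$. Let $f_i$ be the null function of
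$$G_i(B)=(1/\theta-1)w+(|W_i\setminus B|-R)_+\qquad(B\subseteq W_i).$$
This instance satisfies the promise. Let $S$ be the algorithm's output on it. By property 5, there is a set $Z$ such that $b_Z$ vanishes on the $H$-part of every query.

Suppose that $|S\cap W_i|\le\varphi w$ for some $i$. Choose $P\subseteq W_i\setminus S$ of size $w+R$, and put
$$D(B)=(|P\setminus B|-R)_+.$$
We have $D\le w$ and $D(B)\le(|W_i\setminus B|-R)_+$, so $D\le\theta G_i$. Whenever $D$ drops, both $D$ and $G_i$ drop by one. Thus $(G_i,D)$ is admissible.

Replace $f_i$ by the planted function of this pair. After at most $R$ removals from $H\cup P$, both $v$ and $D$ vanish. So $H\cup P$ is an $(R,0)$-robust set of size $k$, and the promise still holds. All answers are unchanged, so the algorithm again returns $S$. But $D(S\cap W_i)=w$ and $G_i(\emptyset)\le(1/\theta+\varphi)w$. By (5) and (6), $S$ is not $(r,\alpha)$-robust, a contradiction.

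Hence $|S|>m\varphi w$. For large $K$, the quotient $w/k$ is close enough to $1$ to give $\rho\ge m(\Phi-\epsilon)$. ∎

### A.4 Proof of Theorem 2(b)

Against a randomized algorithm, $P$ cannot be chosen after seeing the output. We instead hide it in a much larger pool.

**Parameters.** Choose $0<\varphi<\Psi$ with $\varphi\ge\Psi-\epsilon/2$. The inequality $\varphi<\Psi$ is equivalent to $2(1/\alpha-\varphi)/(\alpha^{-2}+C^2)>\alpha$. So there are $\theta\in(\alpha,1/C)$ and $\eta$ with
$$(1-\eta)\,\frac{2(1/\alpha-\varphi)}{\alpha^{-2}+\theta^{-2}}>\alpha.\tag{7}$$
Apply Lemma 5. Put $w=k-|H|-R$, $M=\lfloor w/\alpha\rfloor$, and
$$\Gamma(x)=\sum_{t=1}^x\max(t,w/\theta).$$
Let $V$ be the disjoint union of $H$ and pools $W_1,\dots,W_m$, each of size $k^3$. In the null instance, $f_i$ is the null function of the deficit $G_0(B)=\Gamma((M-|B|)_+)$ on $W_i$.

**The planted instance.** Choose $i\in[m]$ uniformly, then a uniform set $P\subseteq W_i$ of size $w+R$, and independently a uniform $Z$. For $B\subseteq W_i$, write
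$$s=|B\cap P|,\qquad y=(s-R)_+,$$
$$x=\big(M-|B\setminus P|-\min(s,R)\big)_+,\qquad x'=\big(M-R-|B\setminus P|\big)_+.$$
Then $x'\le x$, $y\le w$ and $(w-s)_+\le w-y$. Define
$$G(B)=\Gamma(x)-xy,\qquad D(B)=x'\,(w-s)_+.$$
Since $\Gamma(x)\ge xw/\theta$, we have $\theta G\ge x(w-y)\ge D\ge0$. The drops for $e\notin B$ are as follows.

| Case | $\partial_eG$ | $\partial_eD$ |
|---|---|---|
| $e\notin P$ | $(\max(x,w/\theta)-y)\,\mathbf 1[x\ge1]$ | $(w-s)_+\,\mathbf 1[x'\ge1]$ |
| $e\in P$, $s<R$ | $\max(x,w/\theta)\,\mathbf 1[x\ge1]$ | $x'\,\mathbf 1[s<w]$ |
| $e\in P$, $s\ge R$ | $x$ | $x'\,\mathbf 1[s<w]$ |

As $B$ grows, $x$ and $x'$ do not increase, and $s$ and $y$ do not decrease. So every entry is nonnegative and nonincreasing. Passing from the second row to the third does not increase either drop. In each row, $\partial_eD\le\partial_eG$. Thus $(G,D)$ is admissible, and $G(\emptyset)=G_0(\emptyset)=\Gamma(M)$.

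Replace $f_i$ by the planted function of $(G,D)$. As before, $H\cup P$ is $(R,0)$-robust and has size $k$.

**The instances are hard to distinguish.** If $s\le R$, then $G(B)=G_0(B)$. If $s>R$ and $x=0$, both values are zero. A difference therefore requires $s>R$ and $|B\setminus P|<M-R$, which forces $|B|<M+w$. For a fixed $B$ of this size and large $K$,
$$\Pr[s>R]\le\Big(\frac{|B||P|}{k^3}\Big)^{R+1}\le\Big(\frac{1+1/\alpha}{k}\Big)^{R+1}\le e^{-r}.$$
Run the algorithm on both instances with the same coins. The null run is independent of $(i,P,Z)$. By the last bound and property 5, the runs differ with probability at most $e^{cr}(e^{-r}+e^{-2cr})\le2e^{-cr}$.

**Small outputs fail.** Suppose that $S\cap P=\emptyset$ and $|S\cap W_i|\le\varphi w$. Since $M+1\ge w/\theta$, comparison with an integral gives $\Gamma(M)\le\frac12\big((M+1)^2+(w/\theta)^2\big)$. Hence
$$\frac{D(S\cap W_i)}{G(\emptyset)}\ge\frac{2w(M-R-\varphi w)}{(M+1)^2+(w/\theta)^2}.$$
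As $w/R\to\infty$, the right side tends to the fraction in (7). For large $K$, (5) and (7) therefore show that $S$ is not $(r,\alpha)$-robust.

Now let $S$ be the output of the null run. Success on the planted instance requires one of three events.

- The runs differ. This has probability at most $2e^{-cr}$.
- $|S|\le\rho k$ and $|S\cap W_i|>\varphi w$. Since $i$ is independent of $S$, this has probability at most $\rho k/(m\varphi w)$.
- $|S\cap W_i|\le\varphi w$ and $S\cap P\ne\emptyset$. This has probability at most $\varphi w|P|/k^3\le\varphi/k$.

It follows that
$$\rho\ge m\varphi\,\frac wk\Big(p-2e^{-cr}-\frac\varphi k\Big),$$
which is at least $m(p\Psi-\epsilon)$ for large $K$. ∎
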